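\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{abstract}
In a network of identical switched systems, a symmetry of the topology can
hide a secret, because permuting the initial states together with the
unobserved switching signals leaves the output unchanged. We ask whether
anything else can hide it, and how much protection a partial symmetry gives.
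We answer both questions for identical scalar affine subsystems with at least
two modes whose rates are distinct and lie in $(0,1)$, coupled with a common
gain $d$. The digraph, the sensor set and the dwell time are arbitrary. The
initial set is bounded and the secret set has dense interior. As $d\to0$, the
infimum of the precisions $\delta$ for which the network is
$\delta$-approximate initial-state opaque has exact order $d^{r^*}$. Here $r^*$
is the first radius at which the symmetries of the neighborhood of the sensors
fail to cover the secret. Moreover, for all but finitely many gains in the
small-gain range, this infimum is zero if and only if $r^*=\infty$. For secrets
that are products of intervals, we express $r^*$ through orbits of nodes and
show that computing it is equivalent to graph isomorphism. Examples on rings
and paths illustrate the results.
\end{abstract}

\title[Initial-State Opacity and Symmetry]{Initial-State Opacity for Networks
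of Identical Scalar Switched Systems: The Role of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Many cyber-physical systems consist of copies of one device, each switching
between its operating modes on its own schedule. An intruder who taps a few of
these devices receives a mixture of signals from the others and may try to
recover confidential information from it. \emph{Initial-state opacity} requires
that every run from a secret state have an alternative explanation, namely a
run from a non-secret state with nearly the same output. We call such a run a
\emph{decoy}.

A network of identical subsystems has obvious decoys: one relabels the
subsystems by an automorphism of the topology that fixes the sensors. However,
the switching signals are hidden, and a decoy may use any of exponentially many
of them, chosen with knowledge of the entire run to be imitated. It is
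therefore not clear that the obvious decoys are the best ones. In this paper we
show, for a class of scalar affine subsystems, that they are best up to a
constant factor when the coupling is weak.

\subsection{Related Works}
Approximate opacity was introduced by Yin, Zamani and Liu \cite{YZL}; see
\cite{Yin} for a recent survey and \cite{RCM} for a reachability-based notion
for switched linear systems. Liu, Swikir and Zamani \cite{LSZ,LSZ2} verify
approximate opacity of networks of switched systems with dwell time by
composing finite abstractions under a small-gain condition. Their method
certifies opacity at a given precision, but it does not bound the best
precision from below. The example in \cite{LSZ} is a ring of identical scalar
affine subsystems, and the opacity of its abstraction for every ring size is
attributed there to homogeneity and symmetry. That remark prompted our
question, and our model is that example on an arbitrary graph.

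For time-invariant networks, it is well known that symmetry can obstruct
controllability and observability \cite{RJME,WBSS}. The converse is false
\cite{RJME}, and weaker structures have been studied instead, including
equitable partitions \cite{RJME,OYSB}, fractional automorphisms \cite{CM} and
latent symmetries \cite{SW}. Joly \cite{Joly} obtains observation results for
generic nonlinear networks in which the cells are not required to be identical.
For switched linear systems with unknown modes, rank tests decide whether two
given mode sequences can be told apart \cite{VCS,BE}. These tests do not say
which sequences are confusable in a given network. To our knowledge, neither a
converse to the symmetry obstruction under hidden switching nor the exact order
of approximate opacity in the coupling gain has been established.

\subsection{Contributions}
We consider identical scalar affine subsystems with at least two modes, having
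distinct rates in $(0,1)$, and direct or diffusive coupling with a common gain
$d$. The initial set is bounded and the secret set has dense interior. Let
$\delta^*(d)$ be the infimum of the precisions at which the network is opaque.
We define a radius $r^*\in\N\cup\{\infty\}$ from the graph, the sensors and the
initial and secret sets alone, and prove the following.
\begin{itemize}
\item If $r^*<\infty$, then $c_1d^{r^*}\le\delta^*(d)\le c_2d^{r^*}$ for all
small $d$, with $c_1,c_2>0$ (Theorem~\ref{thm:order}). In particular, the
exponent does not depend on the mode parameters or on the dwell time.
\item For all but finitely many gains, the output under one fixed switching
signal, which is not disclosed to the intruder, determines almost every initial
state of the nodes that can reach a sensor, up to an automorphism. For such
gains in the small-gain range, $\delta^*(d)=0$ if and only if $r^*=\infty$
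(Theorem~\ref{thm:exact}).
\item For secrets that are products of intervals, $r^*$ is given by a condition
on orbits, and computing it is equivalent to graph isomorphism
(Proposition~\ref{prop:box} and Corollary~\ref{cor:gi}).
\end{itemize}
The upper bound is an elementary small-gain estimate. The main work is the
construction of a switching signal whose only accurate decoys are relabeled
copies of it.

\subsection{Organization}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:sym} defines
$r^*$ and proves the upper bound. Section~\ref{sec:signals} constructs the
switching signals from which the main theorems are derived in
Section~\ref{sec:main}. Section~\ref{sec:ex} contains examples, and
Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\N=\{0,1,\dots\}$, and $[a;b]$, $[a;b)$ for intervals of integers.
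The norm $\|\cdot\|$ is the infinity norm or the matrix norm it induces, $e_j$
is the $j$-th unit vector, and $\cl$ and $\inte$ denote closure and interior.
The matrix $\Pi$ of a permutation $\pi$ is given by $\Pi e_j=e_{\pi(j)}$. A
word $v=v(0)\cdots v(|v|-1)$ has length $|v|$, and $v^R$ is its $R$-fold
repetition. The field of real rational functions of $d$ is $\R(d)$. The symbols
$O(\cdot)$, $o(\cdot)$ and $\Theta(\cdot)$ refer to $d\to0^+$.

\subsection{Networks of Identical Switched Systems}
Let $G$ be a digraph without loops on $V=[1;N]$, let $\mathcal N_i$ be the set
of nodes with an edge into $i$, and let $V_0\subseteq V$ be a nonempty set of
\emph{sensors}.

\begin{definition}\label{def:net}
Let $P=[1;m]$, $\chi\in\{0,1\}$ and $d>0$. The network $\Sigma(d)$ consists of
the scalar subsystems
\begin{equation}\label{eq:net}
x_i(k+1)=a_{p_i(k)}x_i(k)+d\sum_{j\in\mathcal N_i}\big(x_j(k)-\chi x_i(k)\big)
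+b_{p_i(k)},\qquad i\in V,
\end{equation}
with modes $p_i(k)\in P$ and output $y(k)=Cx(k)=(x_i(k))_{i\in V_0}$. It has an
initial set $\X_0\subseteq\R^N$, a secret set $\X_s\subseteq\X_0$ and a dwell
time $k_d\ge1$. A switching signal is \emph{admissible} if every node keeps each
mode, including its initial one, for at least $k_d$ steps before changing it.
\end{definition}

The coupling is direct for $\chi=0$, as in \cite{LSZ}, and diffusive for
$\chi=1$. In vector form,
\[
x(k+1)=(D_{p(k)}+dA)x(k)+b_{p(k)},
\]
where $D_p=\diag(a_{p_i})$ and $b_p=(b_{p_i})_i$ for $p\in P^N$. Off the
diagonal, $A_{ij}=1$ if $j\in\mathcal N_i$ and $A_{ij}=0$ otherwise, while
$A_{ii}=-\chi|\mathcal N_i|$. We put $\X_{ns}=\X_0\setminus\X_s$. The next
assumption is in force throughout.

\begin{assumption}\label{ass}
We have $m\ge2$ and $0<a_1<\dots<a_m<1$; the offsets $b_1,\dots,b_m$ are
arbitrary. The sets $\X_s$ and $\X_{ns}$ are nonempty, bounded and independent
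of $d$, and $\X_s\subseteq\cl\inte\X_s$.
\end{assumption}

The \emph{small-gain range} is the set of $d>0$ for which
\[
\gamma:=\frac{d\|A\|}{1-a_m}<1 .
\]

\subsection{Approximate Initial-state Opacity}
We use the notion of \cite{YZL,LSZ}.

\begin{definition}
The network $\Sigma(d)$ is \emph{$\delta$-approximate initial-state opaque} if,
for every $x\in\X_s$, admissible signal $p$ and horizon $T$, there are
$\bar x\in\X_{ns}$ and an admissible signal $q$ such that the corresponding
outputs satisfy $\|y(k)-\bar y(k)\|\le\delta$ for all $k\in[0;T]$. The
\emph{opacity level} $\delta^*(d)$ is the infimum of such $\delta\ge0$.
\end{definition}

A smaller level means better protection, since the intruder then needs finer
measurements.

\section{Opacity Induced by Local Symmetries}\label{sec:sym}
The \emph{depth} $\rho(j)$ of a node is the length of a shortest directed path
from $j$ to $V_0$, and it is $\infty$ if there is no such path. For $r\in\N$,
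let $V_r=\{j:\rho(j)\le r\}$. Let $G_r$ be the digraph on $V_r$ formed by all
edges of $G$ that enter a node of depth less than $r$. Let $\Gamma_r$ be the
group of automorphisms of $G_r$ that fix every sensor.

Elements of $\Gamma_r$ preserve depth, so they restrict to elements of
$\Gamma_{r'}$ for $r'\le r$. For $r\ge N$ these objects do not depend on $r$,
and we also denote them by $V_\infty$, $G_\infty$ and $\Gamma_\infty$. Thus
$G_\infty$ is the subgraph induced by the nodes that can reach a sensor.

\begin{definition}\label{def:radius}
A state $x\in\R^N$ is \emph{$r$-covered} if there are $\pi\in\Gamma_r$ and
$\bar x\in\cl\X_{ns}$ such that
\begin{equation}\label{eq:cover}
\bar x_{\pi(j)}=x_j\qquad\text{for all }j\in V_r .
\end{equation}
The \emph{symmetry-breaking radius} $r^*$ is the least $r\in\N$ for which some
$x\in\X_s$ is not $r$-covered. If there is no such $r$, then $r^*=\infty$.
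\end{definition}

Since $\cl\X_{ns}$ is compact, the $r$-covered states form a closed set. This
set shrinks as $r$ grows.

\begin{proposition}\label{prop:upper}
Let $\gamma<1$. Suppose that all coordinates of all trajectories from
$\cl\X_0$ stay in an interval $J$ of length $\beta$ with $0\in J$. Then
$\delta^*(d)\le\beta\gamma^{r^*}$, where $\gamma^0=1$ and $\gamma^\infty=0$. One
may always take $J=[-\beta/2,\beta/2]$ with
\begin{equation}\label{eq:beta}
\frac\beta2=\max\Big\{\sup_{x\in\X_0}\|x\|,\
\frac{\max_{p\in P}|b_p|}{(1-a_m)(1-\gamma)}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\|D_p+dA\|\le1-(1-a_m)(1-\gamma)<1$, which gives the last statement.
The bound is trivial if $r^*=0$. It remains to show that
$\delta^*(d)\le\beta\gamma^{r+1}$ whenever all secret states are $r$-covered.

Take $x\in\X_s$, an admissible $p$, and $\pi,\bar x$ as in \eqref{eq:cover}.
Define the admissible signal $q$ by $q_{\pi(j)}=p_j$ on $V_r$ and $q_j=p_j$
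elsewhere. For $i\in V_r$ let $z_i(k)=\bar x_{\pi(i)}(k)-x_i(k)$. Then
$z_i(0)=0$ and
\[
z_i(k+1)=a_{p_i(k)}z_i(k)+d\big[(A\bar x(k))_{\pi(i)}-(Ax(k))_i\big].
\]
Let $\varepsilon_\ell=\sup_k\max_{i\in V_\ell}|z_i(k)|$. For both values of
$\chi$, the bracket has modulus at most $\|A\|\beta$, so
$\varepsilon_r\le\gamma\beta$. If $\rho(i)<r$, then $\pi$ maps $\mathcal N_i$
onto $\mathcal N_{\pi(i)}$, and the bracket equals $\sum_jA_{ij}z_j(k)$. Hence
$\varepsilon_\ell\le\gamma\varepsilon_{\ell+1}$ for $\ell<r$, and
$\varepsilon_0\le\beta\gamma^{r+1}$. Finally, replacing $\bar x$ by a nearby
point of $\X_{ns}$ changes the output by at most the distance between the two
points.
\end{proof}

The secret sets in \cite{LSZ} are products of local secret sets. When the
factors are intervals, $r^*$ can be read off from the orbits of $\Gamma_r$.

\begin{proposition}\label{prop:box}
Let $\X_0=I^N$ and $\X_s=\prod_iI_i$, where $I_i\subseteq I$ are intervals with
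nonempty interior. Call node $i$ \emph{marked} if $I_i\ne I$. Then $r^*$ is the
least $r$ such that
\begin{enumerate}
\item[(i)] every marked node belongs to $V_r$, and
\item[(ii)] $\inte I_i\cap\inte I_j\neq\emptyset$ whenever $i$ and $j$ lie in
the same orbit of $\Gamma_r$,
\end{enumerate}
and $r^*=\infty$ if there is no such $r$.
\end{proposition}

\begin{proof}
If (i) fails, then changing a marked coordinate outside $V_r$ covers every
secret state. If (ii) fails for $i$ and $j=\pi(i)$, then every $x\in\inte\X_s$
has $x_i\notin I_j$, so permuting its coordinates by $\pi$ gives a non-secret
state. By closedness, all secret states are $r$-covered.

Suppose that (i) and (ii) hold. Finitely many pairwise intersecting intervals
have a common point, so some $x\in\inte\X_s$ is constant on each orbit. Any
$\bar x$ satisfying \eqref{eq:cover} then has $\bar x_i\in\inte I_i$ at every
marked node. Hence $\bar x\notin\cl\X_{ns}$, and $x$ is not $r$-covered.
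\end{proof}

\section{Construction of Test Signals}\label{sec:signals}
In this section we fix $r\in\N$ and construct an admissible signal such that,
roughly speaking, every imitation with error $o(d^r)$ comes from an element of
$\Gamma_r$. We number the nodes by nondecreasing depth, so that $V_r=[1;n]$.

\subsection{Truncated and Layered Networks}
Finite switching signals are words over $P^N$. A \emph{block word} is a
concatenation of constant words, each of length at least $k_d$. Block words are
admissible. For a word $v$, let $\Phi_v(k)$ be the transition matrix of
\eqref{eq:net} from time $0$ to time $k$, and let $\Omega_v(d)$ stack the
matrices $C\Phi_v(k)$, $k\in[0;|v|]$. The output sequence from $x$ is then
$\Omega_v(d)x+f_v(d)$, where $f_v(d)$ does not depend on $x$.

Define two $n\times n$ matrices by
\[
B_{ij}=\begin{cases}A_{ij}&\text{if }\rho(i)<r,\\0&\text{otherwise,}\end{cases}
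\qquad
E_{ij}=\begin{cases}A_{ij}&\text{if }\rho(j)=\rho(i)+1,\\
0&\text{otherwise.}\end{cases}
\]
We keep the symbols $D_p$, $b_p$ and $C$ for their restrictions to $V_r$. The
\emph{truncated network} is $x^+=(D_p+dB)x+b_p$, and the \emph{layered network}
is $z^+=(D_p+E)z$. Their transition and output matrices carry the superscripts
$B$ and $E$. A depth-preserving permutation of $V_r$ that fixes the sensors
belongs to $\Gamma_r$ if and only if its matrix commutes with $B$.

We use three facts, in which the word $v$ is fixed.
\begin{enumerate}
\item[(F1)] For bounded $x$, the outputs of $\Sigma(d)$ from $x$ and of the
truncated network from $x|_{V_r}$ differ by $O(d^{r+1})$. The same holds with
the offsets removed. Indeed, a term of the output with $t$ factors $dA$
involves only nodes of depth at most $t$ and rows of $A$ of depth less than
$t$.
\item[(F2)] Let $S=\diag(d^{\rho(j)})_{j\in V_r}$. Since $A_{ij}=0$ when
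$\rho(j)>\rho(i)+1$, and $CS=C$, we have
\[
S(D_p+dB)S^{-1}=D_p+E+O(d),\qquad \Omega^B_v(d)=\big(\Omega^E_v+O(d)\big)S .
\]
\item[(F3)] The matrix $E$ has entries in $\{0,1\}$ and lowers depth by exactly
one, and $Ee_j\ne0$ if $\rho(j)>0$. Hence $CE^se_j\neq0$ if and only if
$s=\rho(j)$. This remains true if positive diagonal matrices are inserted
between the factors.
\end{enumerate}

\subsection{Probing Words}
The next lemma gives a word that holds one node in the slowest mode and probes
all the others. The dimension argument in its proof is the standard one for
universal inputs; cf.\ \cite{Sontag}.

\begin{lemma}\label{lem:probe}
For each $j\in V_r$ there is a block word $u_j$ with the following properties.
\begin{enumerate}
\item[(a)] Node $j$ is in mode $m$ throughout, and every other node is in mode
$1$ at least once.
\item[(b)] Let $\zeta\in\R^n$. If $\xi(s+1)=(D_{u_j(s)}+E)\xi(s)+a_m^s\zeta$
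along $u_j$ and $C\xi(s)=0$ for all $s\in[0;|u_j|]$, then $\xi(0)=ce_j$ and
$\zeta=-cEe_j$ for some $c\in\R$.
\item[(c)] The matrix $\Omega^E_{u_j}$ has full column rank.
\end{enumerate}
\end{lemma}

\begin{proof}
We use only letters $p$ with $p_j=m$. Each defines an invertible linear map
$F_p(\xi,\zeta)=((D_p+E)\xi+\zeta,\,a_m\zeta)$. For a block word $u$, let $W_u$
be the space of initial pairs for which $C\xi$ vanishes at all times in
$[0;|u|]$, and let $W=\bigcap_uW_u$. For $s\ge k_d$ we have
$F_p^sW\subseteq W$, hence $F_p^sW=W$. Taking $s=k_d$ and $s=k_d+1$ gives
$F_pW=W$.

Choose $u$ with $\dim W_u$ minimal. Suppose some pair lies in $W_u\setminus W$.
Its image at the end of $u$ lies outside $W$, hence outside some $W_{u'}$. Then
$W_{uu'}\subsetneq W_u$, a contradiction. So $W_u=W$. Appending one block gives
a word $u_j$ that satisfies (a) and $W_{u_j}=W$.

We now describe $W$. For $i\in V_r\setminus\{j\}$, subtract two maps $F_p$
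whose letters differ only at node $i$. This shows that $W$ is invariant under
$(\xi,\zeta)\mapsto(\xi_ie_i,0)$. However, $(e_i,0)\notin W$, because
$C(D_p+E)^{\rho(i)}e_i=CE^{\rho(i)}e_i\ne0$. Thus every element of $W$ has the
form $(ce_j,\zeta)$. Its image under $F_p$ has this form too, so
\[
cEe_j+\zeta=te_j\ \text{ for some }t\in\R,\qquad
F_p(ce_j,\zeta)=\big((a_mc+t)e_j,\,a_m\zeta\big).
\]
Applying the first relation to this image gives $tEe_j=0$. If $\rho(j)>0$, then
$t=0$. If $\rho(j)=0$, the vanishing of the output gives $c=a_mc+t=0$, so again
$t=0$. This proves (b).

For (c), take $\zeta=0$ in (b). Then $cEe_j=0$ and $cCe_j=0$, so $c=0$.
\end{proof}

By (c), for each word $v$ of length $|u_j|$ the equation
$\Omega^E_{u_j}=\Omega^E_vL$ has at most one solution $L\in\R^{n\times n}$, and
any solution is invertible. Let $\mathcal L$ be the finite set of all these
solutions, over all $j$ and $v$. Let $K\ge1$ be the ratio of the largest to the
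smallest modulus of a nonzero entry occurring in $\mathcal L$. Put
$\theta=a_m/a_{m-1}$ and fix an integer $R$ with $\theta^{R-1}>K^2$.

\begin{definition}\label{def:test}
A \emph{test word} for the radius $r$ is a word
\[
w=\underbrace{w^{\mathrm{in}}\,u_1u_2\cdots u_n}_{\text{head}}\
u_n^R\,u_{n-1}^R\cdots u_1^R ,
\]
where $w^{\mathrm{in}}$ is any block word, possibly empty. We denote the head
by $h$.
\end{definition}

All matrices $D_p+E$ are invertible. Hence $\Omega^E_h$ and $\Omega^E_w$ have
full column rank by Lemma~\ref{lem:probe}(c).

\subsection{Rigidity Results}
We first treat the layered network. The long repetition of $u_j$ forces the
decoy to agree with $w$ at node $j$ for a while, and this agreement is then
propagated backward to time $0$.

\begin{proposition}\label{prop:layer}
Let $w$ be a test word and $q$ any word of the same length. Suppose that
$\Omega^E_w=\Omega^E_qL$, where $L_{ij}=0$ whenever $\rho(i)>\rho(j)$. Then $L$
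is the matrix $\Pi$ of a depth-preserving permutation $\pi$ of $V_r$ that fixes
the sensors. Moreover, $\Pi E=E\Pi$ and
\begin{equation}\label{eq:match}
q_{\pi(j)}(k)=w_j(k)\qquad\text{for all }j\in V_r,\ k\in[0;|h|).
\end{equation}
\end{proposition}

\begin{proof}
Let $L(k)=\Phi^E_q(k)L\,\Phi^E_w(k)^{-1}$. Then $CL(k)=C$ for all
$k\in[0;|w|]$. If a copy of some $u_j$ starts at time $k$, then
$L(k)\in\mathcal L$. In particular, $L$ is invertible. All three factors of
$L(k)$ are block triangular with respect to depth, so
\begin{equation}\label{eq:ratio}
L(k)_{ij}=L_{ij}\prod_{s<k}\frac{a_{q_i(s)}}{a_{w_j(s)}}
\qquad\text{if }\rho(i)=\rho(j).
\end{equation}

\emph{Step 1: the permutation.} Fix $j$. Let $k'$ and $k''$ be the starting
times of the first and last copies of $u_j$ in the factor $u_j^R$, and put
\[
g(i,l)=\prod_{s\in[k';k'')}\frac{a_{q_i(s)}}{a_{w_l(s)}}.
\]
By \eqref{eq:ratio}, $K^{-1}\le g(i,l)\le K$ whenever $\rho(i)=\rho(l)$ and
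$L_{il}\ne0$. On the other hand, Lemma~\ref{lem:probe}(a) gives
$g(i,l)/g(i,j)\ge\theta^{R-1}>K^2$ for $l\neq j$. Since $j$ is arbitrary, each
row of a diagonal block of $L$ has at most one nonzero entry.

These blocks are invertible. Their nonzero entries are therefore exactly the
$L_{\pi(j)j}$, for a depth-preserving permutation $\pi$. Since $CL=C$, this
permutation fixes the sensors. Furthermore,
$g(\pi(j),j)\ge K^{-1}>\theta^{-(R-1)}$, while each time at which
$q_{\pi(j)}\ne m$ contributes a factor at most $\theta^{-1}$ and every other
time contributes $1$. So there is a copy of $u_j$ in $u_j^R$ throughout which
$q_{\pi(j)}=m$. Let $\tau_j$ be its starting time. The order of the factors of
$w$ gives
\begin{equation}\label{eq:tau}
\tau_j\ge|h|,\qquad \tau_i\ge\tau_j+|u_j|\quad\text{for }i<j .
\end{equation}

We relabel the decoy by setting
\begin{gather*}
\Lambda(k)=\Pi^{-1}L(k),\qquad \bar E=\Pi^{-1}E\Pi,\\
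M(k)=D_{w(k)}+E,\qquad \bar M(k)=\diag\big(a_{q_{\pi(i)}(k)}\big)+\bar E .
\end{gather*}
Then $\Lambda(k+1)M(k)=\bar M(k)\Lambda(k)$ and $C\Lambda(k)=C$, and $\bar E$
satisfies (F3). The vector $\Lambda(k)e_j$ is a multiple of $e_j$ plus a vector
supported at depths less than $\rho(j)$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\bar Ee_j=Ee_j,\qquad \Lambda(k)e_j=e_j\ \ (k\le\tau_j),\qquad
q_{\pi(j)}(k)=w_j(k)\ \ (k<\tau_j).
\end{equation}
By \eqref{eq:tau}, this implies the proposition. Assume \eqref{eq:ind} for all
indices smaller than $j$.

\emph{Step 2: agreement at time $\tau_j$.} If $\rho(j)=0$, then
$\bar Ee_j=Ee_j=0$, and $C\Lambda(\tau_j)=C$ gives $\Lambda(\tau_j)e_j=e_j$.

Let $\rho(j)>0$. Starting at time $\tau_j$, evolve $e_j$ by $M$ and
$\Lambda(\tau_j)e_j$ by $\bar M$. After $s\le|u_j|$ steps, the two states are
\[
a_m^se_j+z(s)\qquad\text{and}\qquad\lambda a_m^se_j+\bar z(s).
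\]
Here $\lambda=\Lambda(\tau_j)_{jj}$, $z(0)=0$, and $z(s),\bar z(s)$ are
supported at depths less than $\rho(j)$. By \eqref{eq:tau} and the induction
hypothesis, the columns of $M$ and $\bar M$ at those depths coincide during
this copy of $u_j$. Therefore $\xi=\bar z-z$ satisfies
\[
\xi(s+1)=(D_{u_j(s)}+E)\xi(s)+a_m^s(\lambda\bar Ee_j-Ee_j).
\]
The two outputs are equal and $Ce_j=0$, so $C\xi(s)=0$. Since $\xi_j(0)=0$,
Lemma~\ref{lem:probe}(b) yields $\xi(0)=0$ and $\lambda\bar Ee_j=Ee_j$. Both
$\bar Ee_j$ and $Ee_j$ are nonzero vectors with entries in $\{0,1\}$. Hence
$\lambda=1$, $\bar Ee_j=Ee_j$ and $\Lambda(\tau_j)e_j=e_j$.

\emph{Step 3: backward propagation.} Let $k<\tau_j$ and suppose that
$\Lambda(k+1)e_j=e_j$. By the induction hypothesis, $\Lambda(k+1)$ also fixes
all vectors supported at smaller depths, so it fixes $M(k)e_j$. Thus
\[
\Lambda(k)e_j=\bar M(k)^{-1}M(k)e_j
=e_j+\big(a_{w_j(k)}-a_{q_{\pi(j)}(k)}\big)\bar M(k)^{-1}e_j .
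\]
Write $\bar M(k)=\bar D+\bar E$. Expanding the inverse and using (F3), we get
\[
C\bar M(k)^{-1}e_j=(-1)^{\rho(j)}C(\bar D^{-1}\bar E)^{\rho(j)}\bar D^{-1}e_j
\neq0 .
\]
Now $C\Lambda(k)=C$ forces $a_{w_j(k)}=a_{q_{\pi(j)}(k)}$. The rates are
distinct, so $q_{\pi(j)}(k)=w_j(k)$, and $\Lambda(k)e_j=e_j$. Downward
induction on $k$ completes the proof of \eqref{eq:ind}.
\end{proof}

The layered network contains only the edges on shortest paths to the sensors.
The other edges of $G_r$ are detected at higher orders in $d$.

\begin{proposition}\label{prop:rigid}
Let $w$ be a test word and $q$ any word of the same length. Suppose that, along
some sequence $d\to0^+$, there are bounded matrices $L_d\in\R^{N\times N}$ with
\[
\Omega_w(d)-\Omega_q(d)L_d=o(d^r).
\]
Then \eqref{eq:match} holds for some $\pi\in\Gamma_r$.
\end{proposition}

\begin{proof}
Let $L'_d$ be the $V_r\times V_r$ submatrix of $L_d$. By (F1),
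\begin{equation}\label{eq:trunc}
\Omega^B_w(d)-\Omega^B_q(d)L'_d=o(d^r).
\end{equation}
Multiplying on the right by $S^{-1}$ and using (F2), we obtain
\[
\Omega^E_w+o(1)=\big(\Omega^E_q+o(1)\big)\,SL'_dS^{-1}.
\]
Select $n$ rows on which $\Omega^E_w$ is invertible and take determinants.
Since $\det(SL'_dS^{-1})=\det L'_d$ is bounded, $\Omega^E_q$ is invertible on
the same rows. Hence $SL'_dS^{-1}$ converges to a matrix $L$ with
$\Omega^E_w=\Omega^E_qL$. Its entries are the limits of
$d^{\rho(i)-\rho(j)}(L'_d)_{ij}$, so they vanish when $\rho(i)>\rho(j)$.
Proposition~\ref{prop:layer} gives a permutation $\pi$ satisfying
\eqref{eq:match}. It remains to show that $\bar B=\Pi^{-1}B\Pi$ equals $B$.

Suppose not. Choose $(i,j)$ with $\bar B_{ij}\ne B_{ij}$ and $\rho(i)$ minimal,
and put $\ell=\rho(i)+1$. The rows of depth $r$ vanish in both matrices, so
$\ell\le r$. Since $\Pi$ commutes with $E$, we have $\rho(j)\ne\rho(i)+1$, and
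hence $E_{ij}=0$.

On $[0;|h|]$, consider the trajectories
\begin{align*}
x(k+1)&=(D_{w(k)}+dB)x(k),& x(0)&=e_j,\\
\bar x(k+1)&=(D_{w(k)}+d\bar B)\bar x(k),& \bar x(0)&=\Pi^{-1}L'_de_j .
\end{align*}
By \eqref{eq:match} and \eqref{eq:trunc}, their outputs differ by $o(d^r)$. So
$\xi=d^{-\ell}S(\bar x-x)$ satisfies $C\xi(k)=o(1)$ and
\[
\xi(k+1)=S(D_{w(k)}+d\bar B)S^{-1}\xi(k)+d^{1-\ell}S(\bar B-B)x(k).
\]
The first matrix tends to $D_{w(k)}+E$, because $\Pi$ commutes with $S$ and
$E$. Also, $x(k)\to\alpha(k)e_j$, where $\alpha(k)=\prod_{s<k}a_{w_j(s)}$. By
the minimality of $\ell$, the forcing term tends to $\alpha(k)\zeta$, where
$\zeta$ is the part of $(\bar B-B)e_j$ at depth $\ell-1$. In particular,
$\zeta_i\neq0$.

Since $\Omega^E_h$ has full column rank, $\xi(0)$ converges. The limit
trajectory satisfies
\[
\xi(k+1)=(D_{w(k)}+E)\xi(k)+\alpha(k)\zeta,\qquad C\xi(k)=0 .
\]
Apply Lemma~\ref{lem:probe}(b) on the copy of $u_j$ in the head. It shows that
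$\zeta$ is a multiple of $Ee_j$. This contradicts $\zeta_i\ne0=E_{ij}$.
\end{proof}

\section{Characterization of the Opacity Level}\label{sec:main}
\subsection{Weak Coupling}
We can now show that the exponent in Proposition~\ref{prop:upper} is exact.

\begin{theorem}\label{thm:order}
Consider the network of Definition~\ref{def:net} under Assumption~\ref{ass},
with any digraph, sensor set and dwell time. If $r^*<\infty$, there are
constants $c_1,c_2,d_0>0$ such that
\[
c_1d^{r^*}\le\delta^*(d)\le c_2d^{r^*}\qquad\text{for all }d\in(0,d_0].
\]
If $r^*=\infty$, then $\delta^*(d)=0$ throughout the small-gain range.
\end{theorem}

\begin{proof}
The upper bound and the last statement follow from
Proposition~\ref{prop:upper}, since $\beta$ in \eqref{eq:beta} stays bounded as
$d\to0$. Let $r=r^*<\infty$ and suppose that the lower bound fails. Then, along
some sequence $d\to0^+$, the network is $\delta_d$-approximate initial-state
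opaque with $\delta_d=o(d^r)$.

The states that are not $r$-covered form an open set that meets $\X_s$. By
Assumption~\ref{ass}, this set contains a ball lying in $\X_s$. Fix a test word
$w$, and let $Q$ be the number of words of length $|w|$. Choose $NQ+1$ points
in the ball, any $N+1$ of which are affinely independent.

For each $d$ in the sequence, each of these points has a decoy for its run
under $w$, and $N+1$ of the decoys use the same switching word. After passing
to a subsequence, we have a fixed word $q$, fixed affinely independent points
$x^0,\dots,x^N$ in the ball, and points $\bar x^t_d\in\X_{ns}$ with
\begin{equation}\label{eq:decoy}
\Omega_w(d)x^t+f_w(d)=\Omega_q(d)\bar x^t_d+f_q(d)+o(d^r),\qquad t\in[0;N].
\end{equation}
We may also assume that $\bar x^0_d\to\bar x\in\cl\X_{ns}$.

Define $L_d$ by $L_d(x^t-x^0)=\bar x^t_d-\bar x^0_d$ for $t\in[1;N]$. These
matrices are bounded because $\X_{ns}$ is bounded. Subtracting the equation for
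$t=0$ from the others gives $\Omega_w(d)-\Omega_q(d)L_d=o(d^r)$. By
Proposition~\ref{prop:rigid}, \eqref{eq:match} holds for some
$\pi\in\Gamma_r$.

On $[0;|h|]$, the truncated network therefore produces the same output from
$\bar x^0_d|_{V_r}$ under $q$ as from $\Pi^{-1}(\bar x^0_d|_{V_r})$ under $w$.
By (F1), (F2) and \eqref{eq:decoy},
\[
\big(\Omega^E_h+O(d)\big)\,S\,\big(\Pi^{-1}(\bar x^0_d|_{V_r})-x^0|_{V_r}\big)
=o(d^r).
\]
The matrix $\Omega^E_h$ has full column rank and $\|S^{-1}\|=O(d^{-r})$. So the
last factor tends to zero, that is, $\bar x_{\pi(j)}=x^0_j$ for all $j\in V_r$.
Thus $x^0$ is $r$-covered, a contradiction.
\end{proof}

\begin{remark}
The proof does not use admissibility of $q$. The lower bound therefore holds
even if decoys may violate the dwell time. The constants $c_1$ and $d_0$ are
not explicit. They depend on the data, including $G$ and $k_d$.
\end{remark}

\subsection{Fixed Coupling Gain}
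To treat gains that are not close to zero, we regard $d$ as an indeterminate.
The matrix relating a run to its decoy is then a rational function of $d$, and
Proposition~\ref{prop:rigid} applies once a pole at $d=0$ is excluded.

Nodes outside $V_\infty$ do not affect the output, so we delete them in this
subsection. We take $r=N$. Then $V=V_r=[1;n]$ and $B=A$.

\begin{lemma}\label{lem:pole}
There is a test word $w$ such that, for every word $q$ of the same length,
every solution $L\in\R(d)^{n\times n}$ of $\Omega_w=\Omega_qL$ has no pole at
$d=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the word.} Append to $u_1$, for each $j\in[1;n]$, a block of
length $jt$ in which node $j$ is in mode $m$ and all other nodes are in mode
$1$. For large $t$, this gives a block word $u$ along which the products of the
rates of the $n$ nodes are pairwise distinct.

By (F2), $\Omega_u$ has full column rank over $\R(d)$. So the solutions $X$ of
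the equations $\Omega_u=\Omega_vX$ with $|v|=|u|$ form a finite set
$\mathcal L'$ of invertible matrices over $\R(d)$. Let $K'$ be the maximum of
$|(\det X/\det X')(0)|$ over the pairs $X,X'\in\mathcal L'$ for which the
quotient has no pole at $0$. Choose positive integers $\nu$ and $H$ with
\[
(a_1/a_m)^{n|u|}(a_2/a_1)^{\nu}>K',\qquad H\ge\max\{k_d,\nu n\}.
\]
Let $\one$ be the letter with all nodes in mode $1$. Let $w$ be the test word
with $w^{\mathrm{in}}=(u\one^H)^{|\mathcal L'|}u$.

Suppose that $\Omega_w=\Omega_qL$, and put $L(k)=\Phi_q(k)L\,\Phi_w(k)^{-1}$.
The transition matrices and their inverses have no pole at $0$, so it suffices
to treat one $L(k)$. At the start of each of the $|\mathcal L'|+1$ displayed
copies of $u$, we have $L(k)\in\mathcal L'$. Hence two such times $k_1<k_2$
satisfy $L(k_1)=L(k_2)=:X$.

\emph{Step 2: a common constant window.} Consider the factor $u\one^H$ that
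starts at $k_1$ and ends at $k_1'=k_1+|u|+H$. Let $\nu'$ be the number of times
during its part $\one^H$ at which $q\ne\one$. Then
\[
K'\ge\frac{\det L(k_1')}{\det L(k_1)}\bigg|_{d=0}
=\prod_{k\in[k_1;k_1')}\prod_{i=1}^n\frac{a_{q_i(k)}}{a_{w_i(k)}}
\ge(a_1/a_m)^{n|u|}(a_2/a_1)^{\nu'} .
\]
So $\nu'<\nu$. Since $H\ge\nu n$, there is $k_3\ge k_1$ such that
$q(k)=w(k)=\one$ for all $k\in[k_3;k_3+n)$.

\emph{Step 3: eigenvectors.} Let $U$ and $\bar U$ be the transition matrices
from $k_1$ to $k_2$ under $w$ and $q$. Then $\bar U=XUX^{-1}$, so they have the
same characteristic polynomial. At $d=0$ both are diagonal, and the entries are
distinct by the choice of $u$. Hence, for small $d>0$, there are eigenvectors
$\psi_j\to e_j$ of $U$ and $\bar\psi_j\to e_{\sigma(j)}$ of $\bar U$, where
$\sigma$ is a permutation, such that
\[
X\psi_j=\lambda_j\bar\psi_j
\]
for scalars $\lambda_j(d)$. We normalize them by
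$(\psi_j)_j=(\bar\psi_j)_{\sigma(j)}=1$. It suffices to show that each
$\lambda_j$ stays bounded, since then $X$ stays bounded as $d\to0^+$.

By (F2), $SUS^{-1}$ tends to the corresponding layered transition matrix, which
is triangular and has the same distinct diagonal entries as $U|_{d=0}$. Its
eigenvector for the $j$-th entry is $e_j$ plus a vector supported at depths
less than $\rho(j)$. By continuity of simple eigenvectors,
$d^{-\rho(j)}S\psi_j$ converges to this vector. Started from it at time $k_1$,
the layered network reaches at time $k_3$ a state $z$ that equals $ce_j$, with
$c\ne0$, plus terms of smaller depth.

The output generated by $\psi_j$ at time $k_3+s$, $s\in[0;n]$, is therefore
$d^{\rho(j)}a_1^s(\eta(s)+o(1))$, where
\[
\eta(s)=a_1^{-s}C(D_{\one}+E)^sz=\sum_{l=0}^{\rho(j)}\binom sl a_1^{-l}CE^lz .
\]
By (F3), $\eta$ is a nonzero vector polynomial of degree exactly $\rho(j)<n$.
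In the same way, $\bar\psi_j$ generates under $q$ the output
$d^{\rho(\sigma(j))}a_1^s(\bar\eta(s)+o(1))$, where $\bar\eta$ is nonzero of
degree exactly $\rho(\sigma(j))<n$. The outputs generated by $\psi_j$ and
$X\psi_j$ coincide, so
\[
\eta(s)+o(1)=\lambda_j\,d^{\rho(\sigma(j))-\rho(j)}\big(\bar\eta(s)+o(1)\big),
\qquad s\in[0;n].
\]
Thus $\lambda_jd^{\rho(\sigma(j))-\rho(j)}$ has a finite nonzero limit, and
$\eta$ and $\bar\eta$ are proportional. Their degrees agree, so
$\rho(\sigma(j))=\rho(j)$ and $\lambda_j$ is bounded.
\end{proof}

We combine this lemma with the usual rank argument for distinguishing mode
sequences \cite{VCS,BE}.

\begin{theorem}\label{thm:exact}
Consider the network of Definition~\ref{def:net} under Assumption~\ref{ass}.
There are an admissible word $w$ and a finite set $Z\subset(0,\infty)$,
depending only on $G$, $V_0$, $\chi$, $k_d$ and $a_1,\dots,a_m$, such that the
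following hold for every positive $d\notin Z$.
\begin{enumerate}
\item[(i)] For all $x$ outside a finite union of affine hyperplanes, if the
output from $x$ under $w$ equals the output from some $\bar x\in\R^N$ under
some word $q$, then there is $\pi\in\Gamma_\infty$ with $\bar x_{\pi(j)}=x_j$
for all $j\in V_\infty$.
\item[(ii)] If $d$ is in the small-gain range, then $\delta^*(d)=0$ if and only
if $r^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w$ from Lemma~\ref{lem:pole}, with the deleted nodes kept in mode $1$.
Call $q$ \emph{symmetric} if \eqref{eq:match} holds for some
$\pi\in\Gamma_\infty$. If $q$ is not symmetric, then Lemma~\ref{lem:pole} and
Proposition~\ref{prop:rigid} show that $\Omega_w=\Omega_qL$ has no solution
over $\R(d)$. So there is a polynomial row vector $\varphi_q$ with
$\varphi_q\Omega_q=0$ and $\varphi_q\Omega_w\neq0$.

Let $Z$ consist of the $d>0$ at which one of the vectors $\varphi_q\Omega_w$
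vanishes or $\Omega_h(d)$ fails to have full column rank. By (F2), $\Omega_h$
has full column rank over $\R(d)$. Hence $Z$ is finite.

Let $d\notin Z$ and $\Omega_wx+f_w=\Omega_q\bar x+f_q$. If $q$ is not
symmetric, then $x$ lies on the hyperplane
$\varphi_q\Omega_wx=\varphi_q(f_q-f_w)$. If $q$ is symmetric, then $x$ and
$\Pi^{-1}\bar x$ give the same output under $h$, so they are equal. This proves
(i).

For (ii), one direction is contained in Theorem~\ref{thm:order}. Suppose that
$\delta^*(d)=0$. There are finitely many words of length $|w|$, and
$\cl\X_{ns}$ is compact. So the output under $w$ from any $x\in\X_s$ is
reproduced exactly from some $\bar x\in\cl\X_{ns}$. By (i), the secret states
outside the hyperplanes are $r$-covered for every $r$. They are dense in $\X_s$
by Assumption~\ref{ass}, so closedness gives $r^*=\infty$.
\end{proof}

\subsection{Computation of the Exponent}
The exponent can be computed without any quantization of the state set.

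\begin{corollary}\label{cor:gi}
For the interval secrets of Proposition~\ref{prop:box} with rational endpoints,
computing $r^*$ and deciding whether $r^*=\infty$ are both equivalent to graph
isomorphism under polynomial-time Turing reductions. Hardness holds already for
one sensor and two marked nodes.
\end{corollary}

\begin{proof}
The orbits of $\Gamma_0,\dots,\Gamma_N$ can be found by polynomially many
isomorphism tests of vertex-colored digraphs. These reduce to graph isomorphism
in the standard way; see \cite{KST}. Proposition~\ref{prop:box} then gives
$r^*$.

Conversely, take disjoint undirected graphs $H_1$ and $H_2$. Add a node $1$
joined to all of $H_1$, a node $2$ joined to all of $H_2$, and a sensor joined
to nodes $1$ and $2$. All edges are two-way. Mark only nodes $1$ and $2$, with
disjoint intervals. By Proposition~\ref{prop:box}, $r^*=\infty$ if and only if
an element of $\Gamma_\infty$ exchanges these two nodes. This happens if and
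only if $H_1$ and $H_2$ are isomorphic.
\end{proof}

In particular, for such secrets $r^*$ is computable in quasipolynomial time by
Babai's algorithm \cite{Babai}.

\section{Illustrative Examples}\label{sec:ex}
We use the data of the example in \cite{LSZ}: $\chi=0$,
$(a_1,a_2)=(0.05,0.1)$, $(b_1,b_2)=(0.1,0.15)$ and $I=(0,0.6)$. There are two
marked nodes, with $I_1=(0,0.2]$ and $I_2=[0.4,0.6)$. By
Proposition~\ref{prop:box}, $r^*$ is the least $r$ for which nodes $1$ and $2$
belong to $V_r$ and lie in different orbits of $\Gamma_r$.

\emph{One-way ring.} In \cite{LSZ}, node $i$ feeds node $i+1$ cyclically and
node $N$ is the sensor. All depths $\rho(i)=N-i$ are different, so every
$\Gamma_r$ is trivial. Hence $r^*=N-1$ and $\delta^*(d)=\Theta(d^{N-1})$. The
rotations do not fix the sensor, and the protection of the concrete network
comes from distance. At the gain $d=0.05$ used in \cite{LSZ}, the interval
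$J=[0,0.6]$ is invariant and $\gamma=1/18$. Proposition~\ref{prop:upper} gives
$\delta^*\le0.6\cdot18^{-(N-1)}$. This is below $0.002$ for $N=3$, whereas the
abstraction in \cite{LSZ} certifies the precision $0.5$.

\emph{Two-way ring and path.} Let nodes $1$ and $2$ be the two neighbors of the
sensor. On a two-way ring, the reflection exchanges them, so $r^*=\infty$. Now
take a two-way path whose arms, seen from the sensor, have $n_1$ and $n_2$
nodes, with $1\le n_1<n_2$. The reflection is an automorphism of $G_r$ for
$r\le n_1$, and no automorphism of $G_{n_1+1}$ exchanges the arms. Hence
$\delta^*(d)=\Theta(d^{n_1+1})$. The secret is adjacent to the sensor, yet its
protection is determined by the far end of the shorter arm.

\emph{Distinct rates are needed.} Consider the edges $1\to4$, $2\to4$ and
$3\to1$, with sensor $4$. Then $r^*=2$ and $\delta^*(d)=\Theta(d^2)$. If the
two rates were equal, then for a given switching signal the output would depend
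on $x_1(0)$ and $x_2(0)$ only through their sum. Exchanging these two values
would make the network $0$-approximate initial-state opaque for every $d$,
although $\Gamma_\infty$ is trivial. By Theorem~\ref{thm:order}, any difference
between the rates destroys this opacity for all sufficiently small gains.

\section{Conclusion}\label{sec:concl}
For networks of identical scalar affine switched systems satisfying
Assumption~\ref{ass}, we showed that the order of the opacity level under weak
coupling is the radius at which local symmetries stop covering the secret. We
also showed that, apart from finitely many gains in the small-gain range, the
level vanishes exactly when this radius is infinite. Both results rest on test
signals that force a decoy to be a relabeled copy of the true run. We do not
know whether the exceptional set in Theorem~\ref{thm:exact} can always be taken
empty. The dependence of the constant $c_1$ on the dwell time, and extensions
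to vector-valued or nonlinear subsystems, also remain open.

\end{document}
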